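\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tf}{\widetilde f}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Best Attainable Accuracy for Non-Convex and Strongly Convex Problems with Additive Noise in Gradient and Function Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimization of an $L$-smooth function of $n$ variables when its gradient is known up to an additive error $\Delta$ and its value up to an additive error $\delta$. Under the Polyak-Łojasiewicz condition with constant $\mu$, the gradient method reaches the accuracy $O(\Delta^2/\mu)$. We find the best accuracy that any method can guarantee with $T$ queries. It is of order $\min\{\Delta^2/\mu,A\delta\}$, so the two kinds of data do not reinforce each other. Put $\kappa=L/\mu$. For polynomial $T$, up to logarithms, $A=\kappa n$ for deterministic methods and $A=\kappa\sqrt n$ for randomized ones. For strongly convex functions the two factors are $n\min\{\kappa,n\}$ and its square root. Our upper and lower bounds agree up to absolute constants, including their dependence on $T$ from polynomial to exponential budgets. The one exception is deterministic minimization of ill-conditioned strongly convex functions, where they may differ by the factor $\ln^2T$.

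\medskip\noindent\textbf{Keywords:} Polyak-Łojasiewicz Condition $\cdot$ Inexact Gradient $\cdot$ Inexact Function Values $\cdot$ Lower Bounds $\cdot$ Randomization

\medskip\noindent\textbf{Mathematics Subject Classification:} 90C26 $\cdot$ 90C56 $\cdot$ 90C60
\end{abstract}

\section{Introduction}

Gradient methods are usually run on inexact data, and the errors determine the level at which it is sensible to stop them. Throughout the paper $\|\cdot\|$ is the Euclidean norm, $n\ge2$, and $f:\R^n\to\R$ is $L$-smooth, that is, its gradient is $L$-Lipschitz. Our main assumption is the Polyak-Łojasiewicz condition (PL-condition) \cite{Polyak,Karimi}
\begin{equation}\label{PL}
\|\nabla f(x)\|^2\ge2\mu\,(f(x)-f^*)\quad\forall x\in\R^n,
\end{equation}
where $f^*=\min f$. Every $\mu$-strongly convex function satisfies it, and so do many non-convex ones. We write $\kappa=L/\mu$. The effect of errors on the gradient method is described by the following known result.

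\begin{theorem}[{see \cite[Section 2.1]{SKP}}]\label{th:gd}
Let $f$ be $L$-smooth and $x_{k+1}=x_k-g_k/L$. Then
\begin{equation}\label{descent}
f(x_{k+1})\le f(x_k)-\frac{\|\nabla f(x_k)\|^2}{2L}+\frac{\|g_k-\nabla f(x_k)\|^2}{2L}.
\end{equation}
If \eqref{PL} holds and $\|g_k-\nabla f(x_k)\|^2\le\eta^2$ for all $k$, then
\begin{equation}\label{gd}
f(x_N)-f^*\le\Big(1-\frac\mu L\Big)^N(f(x_0)-f^*)+\frac{\eta^2}{2\mu}.
\end{equation}
\end{theorem}

If the bound on the squared errors holds in expectation, the same recursion gives \eqref{gd} in expectation.

\subsection{The formulation of the problem}

Stonyakin, Kuruzov and Polyak \cite{SKP} study an oracle that answers a query $x$ with a vector $\widetilde\nabla f(x)$ and a number $\tf(x)$ such that
\begin{equation}\label{oracle}
\|\widetilde\nabla f(x)-\nabla f(x)\|\le\Delta,\qquad|\tf(x)-f(x)|\le\delta .
\end{equation}
They use the values to adapt the step-size. For $\Delta^2\ge16L\delta$ their stopping rule gives the accuracy $5\Delta^2/\mu$, and they note that the order $\Delta^2/\mu$ cannot be improved for the gradient method.

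The values, however, also carry information about the minimizer. If they are exact, finite differences remove the gradient error altogether. One may also hope to use each kind of data to correct the other. The purpose of this paper is to find the accuracy that oracle \eqref{oracle} really permits, over all methods and all stopping rules.

We take $\delta>0$ and $0<\Delta\le\infty$. The errors are arbitrary Borel functions of $x$, so repeating a query is useless. Let $\cP$ be the class of $L$-smooth functions that satisfy \eqref{PL} and $f(0)-f^*\le D$. Let $\cS\subset\cP$ consist of the $\mu$-strongly convex ones. A method knows all the parameters, makes at most $T$ adaptive queries anywhere in $\R^n$, and returns a point $\widehat x$. Only queries are counted.

The \emph{attainable accuracy} $\varepsilon_T$ on a class is the infimum of those $\varepsilon$ for which some method ensures $f(\widehat x)-f^*\le\varepsilon$ for every function of the class and every oracle \eqref{oracle}. A randomized method has to ensure this with probability at least $2/3$. Put
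\[
m=1+\frac n{\ln T},\qquad N_0=n\kappa\ln\Big(3+\frac{D}{\min\{\delta,\Delta^2/\mu\}}\Big).
\]
The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. Our main result, Theorem~\ref{th:main}, states that when $T$ exceeds a fixed power of $N_0$,
\begin{equation}\label{main}
\varepsilon_T\asymp\min\Big\{D,\ \frac{\Delta^2}\mu,\ A\delta\Big\},
\end{equation}
with $A$ as in Table~\ref{tab}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\hline
 & Deterministic methods & Randomized methods\\ \hline
PL-condition ($\cP$) & $1+\kappa\,m\,T^{-2/n}$ & $1+\kappa\sqrt m\,T^{-2/n}$\\ \hline
Strong convexity ($\cS$) & $m\min\{\kappa,m\}$ & $\sqrt{m\min\{\kappa,m\}}$\\ \hline
\end{tabular}
\caption{The factor $A$. In the lower left cell, for $\kappa>m$, our upper bound has $n^2$ in place of $m^2$. Note that $T^{-2/n}\asymp1$ for $T\le e^n$.}\label{tab}
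\end{table}

Thus the pair of oracles is no more accurate than the better of the two. Under PL-condition and for $T\le e^n$, the level $\Delta^2/\mu$ of \cite{SKP} can be improved exactly when $\Delta^2\gg\sqrt m\,L\delta$, and without randomness exactly when $\Delta^2\gg mL\delta$. Moreover, PL-condition and strong convexity, which are interchangeable in \eqref{gd}, tolerate errors in the values very differently.

Let us describe earlier work. Methods for oracle \eqref{oracle} and its relatives are surveyed in \cite{BCS}. Finite differences give the classical gradient error $O(\sqrt{nL\delta})$ \cite{BCCS}. For convex Lipschitz functions given by values alone, Belloni, Liang, Narayanan and Rakhlin \cite{BLNR} reach the accuracy $O(n\delta)$ by sampling. Singer and Vondr\'ak \cite{SV} proved lower bounds in that setting, and Risteski and Li \cite{RL} determined the noise tolerance of polynomial randomized methods up to logarithms. This is the closest predecessor of our result. Their lower bound was transferred to smooth and strongly convex problems in \cite{PLG}. Admissible noise under higher smoothness is studied in \cite{Loginov}, gradient-free methods under PL-condition in \cite{LGS}, and second-order stationary points in \cite{JLGJ}.

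In particular, for $\Delta=\infty$ and up to logarithms, we do not claim the lower right cell as new, and the upper bounds $\kappa n\delta$ and $\kappa\sqrt n\,\delta$ rest on familiar estimators. To our knowledge, the new results are the lower bounds under PL-condition, both bounds in the lower left cell, the validity of all lower bounds in the presence of an inexact gradient, and the sharp dependence on $T$.

Sections \ref{s:block}--\ref{s:gibbs} present the methods, and Section~\ref{s:lower} shows that they cannot be improved. Two longer proofs are placed in the appendices.

\section{The Proposed Approach and Main Theoretical Results}

\subsection{Variant of the gradient method with block differences}\label{s:block}

Fix an integer $1\le d\le n$ and put $J=\lceil n/d\rceil$. Split $\R^n$ into orthogonal subspaces $E_1,\dots,E_J$ of dimension at most $d$. The unit sphere of $E_j$ has a $\frac12$-net $\mathcal N_j$ of at most $5^d$ points, and
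\begin{equation}\label{net}
\|w\|\le2\max_{v\in\mathcal N_j}|\ip wv|\quad\forall w\in E_j .
\end{equation}

\begin{algorithm}[ht]
\caption{Gradient Method with Block Differences.}\label{alg}
\begin{algorithmic}[1]
\STATE Set $x_0=0$. Set $h=\sqrt{\delta/L}$ in the deterministic variant and $h=J^{1/4}\sqrt{\delta/L}$ in the randomized one.
\FOR{$k=0,\dots,N-1$}
\STATE In the randomized variant, apply a fresh uniformly random orthogonal map to all the $E_j$ and $\mathcal N_j$.
\STATE For each $j$ find $g^{(j)}\in E_j$ minimizing
\[
\max_{v\in\mathcal N_j}\Big|\ip{g^{(j)}}v-\frac{\tf(x_k+hv)-\tf(x_k-hv)}{2h}\Big|.
\]
\STATE Set $g_k=\sum_jg^{(j)}$ and $x_{k+1}=x_k-g_k/L$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

To estimate the error of $g_k$, consider
\[
r(v)=\frac{f(x_k+hv)-f(x_k-hv)}{2h}-\ip{\nabla f(x_k)}v .
\]
This function is odd and $\|\nabla r(v)\|\le Lh\|v\|$. In Step 4 the projection of $\nabla f(x_k)$ onto $E_j$ has residual at most $\eta_j=\delta/h+\max_{\mathcal N_j}|r|$, and hence so does $g^{(j)}$. By \eqref{net} these two vectors differ by at most $4\eta_j$. Therefore
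\[
\|g_k-\nabla f(x_k)\|^2\le16\sum_j\eta_j^2 .
\]
On the unit sphere $|r|\le Lh/2$, so in the deterministic variant the right-hand side is at most $36JL\delta$.

In the randomized variant each $v\in\mathcal N_j$ is uniform on the sphere, where $r$ is $Lh$-Lipschitz and has median zero. As in Shamir's analysis of two-point estimators \cite{Shamir}, we apply L\'evy's inequality
$\mathbb P(|r(v)|>\tau)\le C\exp(-cn\tau^2/(Lh)^2)$.
A union bound over the net gives $\E\max_{\mathcal N_j}r^2\le CL^2h^2d/n$. Since $Jd\le2n$,
\[
\E\|g_k-\nabla f(x_k)\|^2\le C\Big(\frac{J\delta^2}{h^2}+L^2h^2\Big)\le C\sqrt J\,L\delta .
\]
Together with \eqref{gd}, this proves the following result.

\begin{theorem}\label{th:block}
Let $f\in\cP$ and $N=\lceil\kappa\ln(1+D/\delta)\rceil$. Algorithm~\ref{alg} makes at most $2n5^dN$ queries. Its deterministic variant gives $f(x_N)-f^*\le19J\kappa\delta$, and its randomized variant gives $\E f(x_N)-f^*\le C\sqrt J\,\kappa\delta$.
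\end{theorem}

\begin{remark}\label{rem:warm}
For $d=1$ an iteration consists of central differences in an orthonormal basis and costs $2n$ queries. So at most $4N_0$ deterministic queries give a point $x_w$ with
\begin{equation}\label{warm}
f(x_w)-f^*\le19n\kappa\delta .
\end{equation}
The next three methods start from this point.
\end{remark}

\subsection{Lattice search with a stopping rule}\label{s:lattice}

An exponential budget allows one to go below $\kappa\delta$. Fix $\theta\in(0,1]$ and put
\[
\varepsilon=(6+9\kappa\theta^2)\delta,\qquad\rho=6\delta\sqrt{\frac2{\mu\varepsilon}} .
\]
At the current point $x$, query all points of the lattice $x+(\theta\rho/\sqrt n)\mathbb Z^n$ within distance $2\rho$. If one of them, $y$, has $\tf(y)\le\tf(x)-3\delta$, move to it. \emph{Otherwise stop and return $x$.}

The lattice cubes centered at the queried points lie in a ball of radius $3\rho$, and the unit ball has volume at most $(2\pi e/n)^{n/2}$. So a round costs at most $(13/\theta)^n$ queries. Every move decreases $f$ by at least $\delta$.

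Suppose that $f(x)-f^*\ge\varepsilon$. By \eqref{PL}, along the gradient flow $\sqrt{f-f^*}$ decreases at a rate of at least $\sqrt{\mu/2}$ per unit of length. Since $\rho\sqrt{\mu/2}=6\delta/\sqrt\varepsilon\le\sqrt\varepsilon$, there is a point $z$ with $\|z-x\|\le\rho$ and $f(z)\le f(x)-6\delta$. Round the coordinates of $z$ at random to a vertex $y$ of its lattice cell, so that $\E y=z$. Then $\|y-x\|\le2\rho$ and
\[
\E f(y)\le f(z)+\frac L2\E\|y-z\|^2\le f(z)+\frac{L\theta^2\rho^2}8\le f(z)+\delta .
\]
Hence some queried point has $f(y)\le f(x)-5\delta$, and the search does not stop at $x$. In view of \eqref{warm}, we obtain the following theorem.

\begin{theorem}\label{th:lattice}
Let $f\in\cP$. The search started from $x_w$ stops after at most $20n\kappa(13/\theta)^n$ queries, at a point with $f(\widehat x)-f^*<(6+9\kappa\theta^2)\delta$.
\end{theorem}

\subsection{A deterministic method for strongly convex functions}\label{s:cut}

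Convexity makes it possible to remove $\kappa$ from the accuracy. We combine the method of inscribed ellipsoids with a version of the pyramid construction of Nemirovski and Yudin \cite{NY}. The factor $n^2$ comes from probing along the contact points of the ellipsoid.

Let $P$ be a convex body, and choose affine coordinates in which its inscribed ellipsoid of maximal volume is the unit ball $B$. We use two known facts.
\begin{itemize}
\item (John's theorem, see \cite{Ball}.) There are at most $2n^2$ unit vectors $u_i$ and weights $\omega_i>0$ such that $\ip z{u_i}\le1$ on $P$, $\sum\omega_iu_i=0$ and $\sum\omega_iu_iu_i^\top=I$. In particular, $\sum\omega_i=n$.
\item (Khachiyan \cite{Khachiyan}.) For a unit vector $w$, every ellipsoid in $P\cap\{z:\ip zw\le0\}$ has volume at most $0.85\operatorname{vol}B$.
\end{itemize}

\begin{lemma}\label{lem:cut}
For a unit vector $w$, every ellipsoid in $P\cap\{z:\ip zw\le1/50\}$ has volume at most $0.9\operatorname{vol}B$.
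\end{lemma}

\begin{proof}
Write the ellipsoid as $y+QB$ with $Q\succ0$. Summing the inequalities $\ip{y+Qu_i}{u_i}\le1$ with weights $\omega_i$ gives $\operatorname{tr}Q\le n$. If $\|Qw\|<1/2$, one of the eigenvalues $\lambda_j$ of $Q$ is below $1/2$, and $\det Q\le\prod\lambda_je^{1-\lambda_j}\le\sqrt e/2<0.9$. Otherwise put $v=Qw/\|Qw\|$. On the smaller ellipsoid $y+Q(I-vv^\top/25)B$ we have $\ip zw\le1/50-\|Qw\|/25\le0$. So $\frac{24}{25}\det Q\le0.85$.
\end{proof}

Let us describe one round, in the above coordinates. Put $\rho=1/100$ and $r=\rho/n$. For a point $p=\rho w$ with $\|w\|=1$, let $v_i=u_i-\ip{u_i}ww$ and $\nu_i=(1+r^2\|v_i\|^2)^{1/2}$. The \emph{neighbors} of $p$ are $-p$ and the points $q_i^\pm=\rho(w\pm rv_i)/\nu_i$. They all lie on the sphere of radius $\rho$.

Start anywhere on this sphere, and move to a neighbor as long as this \emph{increases} $\tf$ by more than $\delta$. At the final point $p=\rho w$, every neighbor $q$ satisfies $f(q)\le f(p)+3\delta$. Record $p$, and remove from $P$ the points with $\ip zw>2\rho$.

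Let $z$ be a removed point. Then $z=\sum\alpha_iu_i$ with $\alpha_i=\omega_i\ip z{u_i}$. Since $\alpha_i\le\omega_i$ and $\sum\alpha_i=0$, we have $\|z\|\le\sum|\alpha_i|\le2n$. The identity
\[
\frac{\nu_i}{\rho r}(p-q_i^\mp)=\pm v_i+\frac{\nu_i-1}r\,w
\]
gives, for a suitable choice of $q_i\in\{q_i^+,q_i^-\}$,
\[
z-p=\sum_i\frac{|\alpha_i|\nu_i}{\rho r}(p-q_i)+\frac\tau{2\rho}\big(p-(-p)\big),\qquad
\tau=\ip zw-\rho-\sum_i|\alpha_i|\frac{\nu_i-1}r .
\]
As $\nu_i-1\le r^2/2$, we get $0=\rho-nr\le\tau\le2n$. Thus $z=p+\sum_q\lambda_q(p-q)$ with $\lambda_q\ge0$ and $\sum\lambda_q\le5n^2/\rho^2$. This expresses $p$ as a convex combination of $z$ and the neighbors. For convex $f$ it follows that
\begin{equation}\label{removed}
f(z)\ge f(p)-3\delta\sum_q\lambda_q\ge f(p)-Cn^2\delta .
\end{equation}

Now let $f\in\cS$. By \eqref{warm}, its minimizer $x_*$ lies within $R=\sqrt{38n\kappa\delta/\mu}$ of $x_w$. Start with the cube of half-side $2R$ centered at $x_w$. On this cube $f-f^*\le Cn^2\kappa^2\delta$, so each round has at most $Cn^2\kappa^2$ moves.

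The cube contains the ball of radius $\sqrt{2\delta/L}$ around $x_*$, on which $f\le f^*+\delta$. By Lemma~\ref{lem:cut}, some point of this ball is removed within $Cn\ln(n\kappa)$ rounds. After that many rounds, return the recorded point with the least $\tf$. Then \eqref{removed} gives the following result.

\begin{theorem}\label{th:cut}
For $f\in\cS$ this deterministic method makes at most $4N_0+(n\kappa)^C$ queries and gives $f(\widehat x)-f^*\le Cn^2\delta$.
\end{theorem}

\subsection{A randomized method for strongly convex functions}\label{s:gibbs}

Fix $b\in[1,n]$ and put $\beta=b/\delta$. The density proportional to $e^{-\beta\tf}$ is within a factor $e^{2b}$ of a log-concave one, so it can be sampled at a cost that is exponential only in $b$. If $\kappa>n/(4b)$, we return one such sample, as in \cite{BLNR}. If $\kappa\le n/(4b)$, we repeatedly replace $x$ by the empirical mean of samples from the density proportional to
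\[
\exp\Big(-\beta\tf(y)-\frac{\|y-x\|^2}{2\sigma^2}\Big),\qquad\sigma^2=\frac1{\beta L}\sqrt{\frac{\kappa b}n}.
\]
This is an inexact gradient method for the smoothing of $f$ known as local entropy \cite{Chaudhari}. Appendix~\ref{app:gibbs} contains the details and the proof of the next theorem.

\begin{theorem}\label{th:gibbs}
For $f\in\cS$ this method makes at most $4N_0+e^{6b}(n\kappa)^C$ queries, and with probability at least $2/3$
\[
f(\widehat x)-f^*\le C\delta\sqrt{\frac nb\min\Big\{\kappa,\frac nb\Big\}} .
\]
\end{theorem}

\subsection{Lower bounds and the attainable accuracy}\label{s:lower}

We use the standard device of a hidden direction (cf.\ \cite{NY,SV,RL,JLGJ}). Fix \emph{reference answers} $V:\R^n\to\R$, $G:\R^n\to\R^n$ and a number $\varepsilon$. Call $x$ \emph{quiet} for $f$ if
\[
|f(x)-V(x)|\le\delta,\qquad\|\nabla f(x)-G(x)\|\le\Delta,\qquad f(x)-f^*\ge\varepsilon .
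\]

\begin{lemma}\label{lem:quiet}
(i) Suppose that $f$ is a random member of the class and each fixed $x$ is quiet with probability at least $1-1/(4T)$. Then $\varepsilon_T\ge\varepsilon$ for randomized methods.

(ii) Suppose that any $T+1$ points are all quiet for some member of the class. Then $\varepsilon_T\ge\varepsilon$ for deterministic methods.
\end{lemma}

\begin{proof}
Let the oracle return the reference answers at quiet points and exact data elsewhere. Fix the random choices of the method and run it on the reference answers. This produces at most $T$ queries and an output, which do not depend on $f$. If they are all quiet, the run on the oracle of $f$ is the same and its error is at least $\varepsilon$. This proves (ii). In (i) the event has probability at least $1/2$, and it remains to average over the random choices.
\end{proof}

Let $T\ge2$ and $a=\sqrt{8\ln T/n}$, so that $m=1+8/a^2$. Let $a_0\le1/128$ be a small absolute constant, and suppose that $a\le a_0$. For $u$ uniform on the unit sphere and fixed $x$ we have (see \cite{Ball})
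\begin{equation}\label{cap}
\mathbb P\big(|\ip ux|>a\|x\|\big)\le2e^{-na^2/2}=2T^{-4}\le\frac1{4T}.
\end{equation}
By a union bound, for any set $X\ni0$ of at most $T+2$ points there is a unit vector $u$ with
\begin{equation}\label{pairs}
|\ip u{x-y}|\le a\|x-y\|\quad\forall x,y\in X .
\end{equation}
Against a deterministic method the function may be fitted to the set $X$, as in the volume lower bound of B\'ar\'any and F\"uredi \cite{BF}. We will also use the inequality $\|\nabla h\|^2\le2\lambda h$, valid for any non-negative $\lambda$-smooth function $h$.

\paragraph{Example 1 (any budget).}
Let $\kappa\ge3$, $\mu r^2=\min\{D,\Delta^2/\mu,\delta\}$ and
\[
f_\pm(x)=\mu\|x\|^2\pm\mu r^2\sin(x^{(1)}/r).
\]
Both functions belong to $\cS$, and the exact data of $\mu\|x\|^2$ are admissible for both. Their minima are below $-\mu r^2/5$, while $f_++f_-\ge0$. So on one of them any method errs by $\mu r^2/5$ with probability at least $1/2$.

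\paragraph{Example 2 (randomized methods on $\cS$).}
Let $a\le a_0$, $\kappa\ge65$ and $\lambda=\mu\min\{\kappa-1,a^{-2}\}\ge64\mu$. For $R>0$ put $H=\mu R^2$ and $f_u(x)=h_u(x)+\mu\|x\|^2/2$, where
\[
h_u(x)=\max_p\Big\{\ip px-\frac{\|p\|^2}{2\lambda}-\max\Big(\frac{\|p\|^2}{2\lambda},\,H+R\ip up\Big)\Big\}.
\]
As the conjugate of a $\lambda^{-1}$-strongly convex function, $h_u$ is convex and $\lambda$-smooth. Clearly $h_u\ge-H$, $h_u(0)\le0$ and $h_u(Ru)\le-H$. Hence $f_u^*\le-H/2$, and $f_u\in\cS$ if $H\le D$. The function
\[
\Gamma(x)=\frac{\lambda\|x\|^2}4-h_u(x)=\min_p\Big\{\frac{\|p-\lambda x/2\|^2}\lambda+\Big(H+R\ip up-\frac{\|p\|^2}{2\lambda}\Big)_+\Big\}
\]
is non-negative and $\lambda$-smooth.

Consider the cone $|\ip ux|\le a\|x\|$, and put $r_0=\sqrt{32H/\lambda}$. For $p=\lambda x/2$ the expression in parentheses is at most
\[
H+\frac{\lambda Ra\|x\|}2-\frac{\lambda\|x\|^2}8\le2H-\frac{\lambda\|x\|^2}{16}.
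\]
So $\Gamma(x)=0$ if $\|x\|\ge r_0$. If $\|x\|\le r_0$, then $\lambda Ra\|x\|/2\le3H$, and the expression is non-positive for $p=\lambda x/2-4\mu Ru$. Therefore, on the whole cone,
\[
\Gamma\le\frac{16\mu H}\lambda\le\frac H4,\qquad\|\nabla\Gamma\|\le6\mu R,\qquad f_u-f_u^*\ge\frac H4 .
\]

Take $G(x)=(\lambda/2+\mu)x$ and $V(x)=f_u(x')$, where $x'\perp u$ and $\|x'\|=\|x\|$. By symmetry $V$ depends on neither $u$ nor the choice of $x'$. A point $x$ of the cone is joined to such an $x'$ by a circular arc of length at most $2a\|x\|$ inside the cone. Thus
\[
|f_u(x)-V(x)|\le12\mu Rar_0\le68Ha\sqrt{\mu/\lambda}.
\]
So the whole cone is quiet with $\varepsilon=H/4$ if
\[
H=\min\Big\{D,\ \frac{\Delta^2}{36\mu},\ \frac{\delta\sqrt{\lambda/\mu}}{68a}\Big\}.
\]
By \eqref{cap}, Lemma~\ref{lem:quiet}(i) applies. Note that $\sqrt{\lambda/\mu}/a\asymp\sqrt{m\min\{\kappa,m\}}$.

\paragraph{Example 3 (deterministic methods on $\cS$).}
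Let $a\le a_0$, $\kappa\ge3$ and $\lambda=\mu\min\{\kappa-1,1/(8a^2)\}\ge2\mu$. Take $V(x)=(\lambda/4+\mu/2)\|x\|^2$ and $G=\nabla V$. Given $X$ and $u$ as in \eqref{pairs}, and $\eta>0$, put
\[
h(y)=\max_{x\in X}\Big\{\frac\lambda2\ip xy-\frac\lambda8\|x\|^2+\eta\ip ux\Big\},\qquad
M(z)=\min_y\Big\{h(y)+\frac\lambda2\|z-y\|^2\Big\}.
\]
The Moreau envelope $M$ is convex and $\lambda$-smooth. So $f(z)=M(z)-\eta\ip uz+\mu\|z\|^2/2$ is $L$-smooth and $\mu$-strongly convex.

Fix $x\in X$. Keeping only the corresponding piece of $h$, we get
\[
M(z)\ge\ell_x(z):=\frac\lambda2\ip xz-\frac\lambda4\|x\|^2+\eta\ip ux\quad\forall z .
\]
On the other hand, the choice $y=x/2$ and \eqref{pairs} give
\[
M(x)-\ell_x(x)\le\max_{x'\in X}\Big\{\eta\ip u{x'-x}-\frac\lambda8\|x'-x\|^2\Big\}\le\frac{2\eta^2a^2}\lambda .
\]
Consequently $\|\nabla M(x)-\lambda x/2\|\le2\eta a$, and on $X$
\[
0\le f-V\le\frac{2\eta^2a^2}\lambda,\qquad\|\nabla f-G\|\le2\eta .
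\]
In particular, $f\ge0$ on $X$, and $f(0)-f^*\le2\eta^2/\mu$ by \eqref{PL}.

At $z=\eta u/\mu$ we have $M(z)\le h(z)\le2a^2\lambda\eta^2/\mu^2\le\eta^2/(4\mu)$. Hence $f^*\le-\eta^2/(4\mu)$. Lemma~\ref{lem:quiet}(ii) applies with
\[
\varepsilon=\frac{\eta^2}{4\mu},\qquad\eta^2=\min\Big\{\frac{\mu D}2,\ \frac{\Delta^2}4,\ \frac{\lambda\delta}{2a^2}\Big\},
\]
and $\lambda/(\mu a^2)\asymp m\min\{\kappa,m\}$.

\medskip
If $a>a_0$, then $m\le C$ and Example 1 is sufficient for $\cS$. This proves the next theorem for the class $\cS$. The non-convex examples for $\cP$ are constructed in Appendix~\ref{app:pl}.

\begin{theorem}\label{th:lower}
There is an absolute constant $\kappa_0$ such that for $\kappa_0\le\kappa\le e^n$ and all $T\ge2$, in each of the four cases of Table~\ref{tab},
\[
\varepsilon_T\ge c\min\{D,\Delta^2/\mu,A\delta\}.
\]
\end{theorem}

It remains to compare this with the methods. Let $N_0\le e^n$, and let $T\ge N_0^{C_0}$ with a large absolute constant $C_0$. The accuracy $D$ is trivial, and \eqref{gd} gives $C\Delta^2/\mu$. The term $A\delta$ is obtained as follows.
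\begin{enumerate}
\item Take $d=\min\{n,\lfloor\frac14\ln T\rfloor\}$ in Theorem~\ref{th:block}. Then $5^d\le\sqrt T$ and $J\le Cm$. This gives $C\kappa m\delta$ deterministically and, by Markov's inequality, $C\kappa\sqrt m\,\delta$ with randomization.
\item Put $\theta=13(40N_0/T)^{1/n}$, so that $\theta\asymp T^{-1/n}$. If $\theta>1$, then $T^{-2/n}\ge c$ and item 1 gives the first row of the table. If $\theta\le1$, Theorem~\ref{th:lattice} gives $C(1+\kappa T^{-2/n})\delta$ with at most $4N_0+T/2$ queries.
\item Take $b=\min\{n,\frac1{20}\ln T\}$ in Theorem~\ref{th:gibbs}. Then $e^{6b}\le\sqrt T$ and $n/b\asymp m$, which gives the lower right cell.
\item Item 1 and Theorem~\ref{th:cut} give $C\min\{\kappa m,n^2\}\delta$ deterministically on $\cS$.
\end{enumerate}
Thus we arrive at the main result.

\begin{theorem}\label{th:main}
There are absolute constants $\kappa_0,C_0$ with the following property. Let $\kappa\ge\kappa_0$, $N_0\le e^n$ and $T\ge N_0^{C_0}$. Then \eqref{main} holds with $A$ from Table~\ref{tab} for deterministic and randomized methods on $\cP$, for randomized methods on $\cS$, and for deterministic methods on $\cS$ when $\kappa\le m$. For deterministic methods on $\cS$ with $\kappa>m$,
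\[
c\min\Big\{D,\frac{\Delta^2}\mu,m^2\delta\Big\}\le\varepsilon_T\le C\min\Big\{D,\frac{\Delta^2}\mu,n^2\delta\Big\}.
\]
\end{theorem}

\begin{remark}
On $\cP$ the simplest methods are nearly the best. Run the gradient method either with the given inexact gradient or with the differences of Algorithm~\ref{alg} for $d=1$, whichever has the smaller error bound. This takes $O(N_0)$ queries. For $T\le e^n$, no deterministic method improves on the deterministic variant by more than a factor $C\ln T$, and no method at all improves on the randomized variant by more than $C\sqrt{\ln T}$. The difference step of the randomized variant is $n^{1/4}$ times the classical one.
\end{remark}

\begin{remark}
The results extend to all $L$-smooth functions with $f(0)-\inf f\le D$, if accuracy is measured by $\|\nabla f(\widehat x)\|^2$. Suppose that
\[
\big(2n+nLD/\min\{\Delta^2,L\delta\}\big)^{C_0}\le T\le e^n .
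\]
Then the attainable accuracy is of order $\min\{LD,\Delta^2,mL\delta\}$ for deterministic methods and $\min\{LD,\Delta^2,\sqrt m\,L\delta\}$ for randomized ones. The lower bounds follow from \eqref{PL} and Theorem~\ref{th:lower} with $\kappa=\kappa_0$. For the upper bounds, sum \eqref{descent} to get $\frac1N\sum_{k<N}\|\nabla f(x_k)\|^2\le2LD/N+\eta^2$ (in expectation for random errors), and use the error estimates of Section~\ref{s:block}. A deterministic method returns the iterate with the least $\|g_k\|$, and a randomized one returns a uniformly chosen iterate.
\end{remark}

\section{Conclusion}

This paper determines the accuracy that can be guaranteed from a gradient and function values with additive errors. It is the smaller of the accuracies that the two kinds of data give separately. The error in the gradient costs $\Delta^2/\mu$ in every case. The cost of the error in the values depends on the dimension, on convexity and on the use of randomness. Under PL-condition, making it much smaller than $\kappa\delta$ takes exponentially many queries.

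Two questions are left open. The first is the factor of at most $\ln^2T$ between our bounds for deterministic methods on ill-conditioned strongly convex functions. The second is the least number of queries needed to reach the levels found here, since we have not optimized the power $C_0$.

\appendix

\section{The proof of Theorem \ref{th:gibbs}}\label{app:gibbs}

Let $U$ be $\alpha$-strongly convex and $\Lambda$-smooth, with minimizer $y_*$, and let $\pi\propto e^{-U}$. By \cite[Theorem 1]{ALPW}, the random-walk Metropolis chain for $\pi$ with Gaussian increments of covariance $I/(\Lambda n)$ has spectral gap at least $c\alpha/(\Lambda n)$.

\begin{lemma}\label{lem:sample}
Let $|\widetilde U-U|\le b$ and $\widetilde\pi\propto e^{-\widetilde U}$. Given a point $y_0$, one can sample from $\widetilde\pi$ within total variation $\tau\in(0,1)$ using
\[
Ce^{4b}\,\frac{n\Lambda}\alpha\Big(n\ln\frac{2\Lambda}\alpha+\Lambda\|y_0-y_*\|^2+b+\ln\frac1\tau\Big)
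\]
evaluations of $\widetilde U$.
\end{lemma}

\begin{proof}
We use the Holley--Stroock perturbation argument. We have $e^{-2b}\le\widetilde\pi/\pi\le e^{2b}$. If $\gamma$ is the density of the increments, the Dirichlet form of the Metropolis chain is
\[
\frac12\iint(g(x)-g(y))^2\gamma(x-y)\min\{\pi(x),\pi(y)\}\,dx\,dy .
\]
Replacing $\pi$ by $\widetilde\pi$ changes this form and the variance of $g$ by factors of at most $e^{2b}$. So the lazy Metropolis chain for $\widetilde\pi$ contracts centered functions in $L^2(\widetilde\pi)$ by the factor $1-ce^{-4b}\alpha/(\Lambda n)$.

Start it from $\mathcal N(y_0,I/(2\Lambda))$. The normalizing constant of $\pi$ is bounded using strong convexity, and $U(y)-U(y_*)\le\Lambda\|y-y_0\|^2+\Lambda\|y_0-y_*\|^2$. Hence the initial density relative to $\widetilde\pi$ is at most $e^{2b}(2\Lambda/\alpha)^{n/2}\exp(\Lambda\|y_0-y_*\|^2)$. The claim follows.
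\end{proof}

\paragraph{The case $\kappa>n/(4b)$.}
Apply the lemma to $U=\beta(f-f^*)$ with $y_0=x_w$ and $\tau=1/10$. The chain does not need the constant $f^*$. By \eqref{warm}, $\Lambda\|y_0-y_*\|^2\le38bn\kappa^2$, so the cost is at most $e^{4b}(n\kappa)^C$.

Convexity gives $U(y_*+y/2)\le U(y_*+y)/2$. Hence $\int e^{-U/2}\le2^n\int e^{-U}$ and $\E_{\widetilde\pi}e^{U/2}\le e^{2b}2^n$. By Markov's inequality, with probability at least $4/5$ the sample satisfies
\[
f(\widehat x)-f^*\le\frac2\beta\,(2b+n\ln2+\ln10)\le C\delta\,\frac nb .
\]

\paragraph{The case $\kappa\le n/(4b)$.}
Put $s=\beta\sigma^2$ and $H=\delta\sqrt{\kappa n/b}$. Then
\[
sL\le\frac12,\qquad Ln\sigma^2=\frac\delta{s\mu}=H .
\]
For a standard Gaussian vector $Z$ let
\[
F(x)=-\frac1\beta\ln\E\,e^{-\beta f(x+\sigma Z)},\qquad
\pi_x(y)\propto\exp\Big(-\beta f(y)-\frac{\|y-x\|^2}{2\sigma^2}\Big).
\]
Jensen's inequality gives $F\le f+H/2$. Convexity gives $F\ge f-s\|\nabla f\|^2/2$, and $\|\nabla f\|^2\le2L(f-f^*)$. Therefore
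\begin{equation}\label{sandwich}
\tfrac12(f-f^*)\le F-f^*\le f-f^*+\tfrac12H .
\end{equation}

Differentiation yields
\[
\nabla F(x)=\frac{x-\E_{\pi_x}y}s,\qquad\nabla^2F(x)=\frac{I-\sigma^{-2}\operatorname{Cov}\pi_x}s .
\]
The measure $\pi_x$ is $(\beta\mu+\sigma^{-2})$-strongly log-concave, so $\operatorname{Cov}\pi_x\preceq\sigma^2I/(1+s\mu)$ by the Brascamp--Lieb inequality. Thus $F$ is $(1/s)$-smooth and $(\mu/2)$-strongly convex.

Let $\widetilde\pi_x$ be defined with $\tf$ in place of $f$. For a unit vector $v$, strong log-concavity gives $\E_{\pi_x}e^{t\ip v{y-\E_{\pi_x}y}}\le e^{t^2\sigma^2/2}$. Since $\widetilde\pi_x\le e^{2b}\pi_x$, Jensen's inequality yields
\[
t\ip v{\E_{\widetilde\pi_x}y-\E_{\pi_x}y}\le2b+\frac{t^2\sigma^2}2\quad\forall t>0 .
\]
So the two means differ by at most $2\sigma\sqrt b$. Also $\operatorname{tr}\operatorname{Cov}\widetilde\pi_x\le e^{2b}n\sigma^2$.

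Start from $x_0=x_w$ and make $N=\lceil2\ln(20n\kappa)/(s\mu)\rceil$ iterations. Let $x_{k+1}$ be the mean of $M=\lceil10Nne^{2b}\rceil$ independent samples, each within total variation $1/(10NM)$ of $\widetilde\pi_{x_k}$. By Chebyshev's inequality, except with probability $1/(5N)$,
\[
\|x_{k+1}-\E_{\pi_{x_k}}y\|\le3\sigma\sqrt b .
\]
Such an iteration is a gradient step for $F$ with step-size $s$ and squared gradient error at most $9\sigma^2b/s^2=9\delta/s$. As long as no exception has occurred, \eqref{gd}, \eqref{warm} and \eqref{sandwich} give
\[
F(x_k)-\min F\le20n\kappa\delta\,(1-s\mu/2)^k+9H .
\]

In particular, $f(x_k)-f^*\le Cn\kappa\delta$. The mode $y_*$ of $\pi_{x_k}$ then satisfies
\[
\|y_*-x_k\|^2\le2\sigma^2\beta(f(x_k)-f^*)\le Cbn\kappa\sigma^2 .
\]
So Lemma~\ref{lem:sample}, with $y_0=x_k$, $\alpha=\sigma^{-2}$ and $\Lambda=2\sigma^{-2}$, provides each required sample in $e^{4b}(n\kappa)^C$ queries, a number fixed in advance. By induction on $k$, no exception occurs with probability at least $4/5$. In that event \eqref{sandwich} gives $f(x_N)-f^*\le CH$. \qed

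\section{The proof of Theorem \ref{th:lower} under PL-condition}\label{app:pl}

The examples look like a radial bowl, but they drain through a hidden valley. The valley begins with a wide part that has gentle slopes, which the inexact gradient does not detect. It continues as a narrow cone, which the queries miss.

\subsection{A function without small gradients}

Write $q(y)=\sqrt{1+\|y\|^2}$ for vectors and numbers, and $\chi(y)=\int_0^y\min\{1,\tau_+\}\,d\tau$. For a unit vector $u$ let $t=\ip ux$ and $s=\|x-tu\|$. Fix $p\ge16$, and put $v=ps^2/t^2$ for $t>0$. Define
\[
W_1=\chi\big(3p-2q(t-p)-q(s)\big),\qquad W_2=8\chi(t-p/2)\,(1-v)_+^2,
\]
\[
\varphi(x)=q(x)-W_1-W_2,
\]
with $W_2=0$ for $t\le p/2$. The function $W_1$ lies in $[0,3p]$ and vanishes for $\|x\|\ge4p$. The function $W_2$ vanishes outside
\[
\Omega_u=\{x:\ t>p/2,\ v<1\}.
\]

\begin{lemma}\label{lem:phi}
The gradient of $\varphi$ is Lipschitz, $\frac18\le\|\nabla\varphi\|\le C\sqrt p$, and $\|\nabla^2\varphi(x)\|\le Cp/(p+\|x\|)$ almost everywhere. Outside $\Omega_u$ we have $\|\nabla\varphi\|\le C$.
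\end{lemma}

\begin{proof}
The upper bounds are clear for $q(x)$ and $W_1$. On $\Omega_u$ we have $t\asymp p+\|x\|$, $\|\nabla v\|\le C\sqrt p/t$ and $\|\nabla^2v\|\le Cp/t^2$. Moreover, $\chi(t-p/2)\le t$ there, and $\chi''(t-p/2)=0$ for $t>p/2+1$. This gives the upper bounds for $W_2$.

For the lower bound, regard all terms as functions of $(t,s)$. Everywhere
\[
\partial_sq(x)\ge0,\quad\partial_sW_1\le0,\quad\partial_sW_2\le0,\quad|\partial_tq(x)|\le1,\quad|\partial_tW_1|\le2,\quad\partial_tW_2\ge0 .
\]
We consider four cases.
\begin{enumerate}
\item Let $t\ge p-2$ and $v\le1/4$. Then $\partial_tW_2\ge8(3/4)^2$, so $\partial_t\varphi\le-1$.

\item Let $t<p-2$ and $s\le1$. Then $\partial_tW_1\ge0$. If $t\le-1$, then $\partial_tq(x)\le-1/\sqrt3$. If $t>-1$, the argument of $\chi$ in $W_1$ is at least $p-6$, so $\partial_tW_1\ge4/\sqrt5$. In both situations $\partial_t\varphi\le-1/2$.

\item Let $t<p-2$, $s>1$ and $x\in\Omega_u$. Then $s\le\sqrt p$, the argument of $\chi$ in $W_1$ exceeds $1$, and $\partial_s\varphi\ge s/q(s)\ge1/\sqrt2$.

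\item At all remaining points $s>1$, so $|\partial_tW_1|\le3|\partial_sW_1|$. Either $\nabla W_2=0$, or $t\ge p-2$ and $1/4<v<1$. In the latter situation $t/3\le\chi(t-p/2)\le t$ and $s\ge t/(2\sqrt p)$. Hence
\[
|\partial_sW_2|=32\chi(t-p/2)(1-v)\frac{ps}{t^2}\ge21(1-v),\qquad\partial_tW_2\le40(1-v).
\]
In either situation $\|\nabla(W_1+W_2)\|\le4|\partial_s(W_1+W_2)|\le4\,\partial_s\varphi$. It follows that $1/\sqrt2\le\|\nabla q(x)\|\le5\|\nabla\varphi\|$. \qedhere
\end{enumerate}
\end{proof}

\subsection{The passage to PL-condition}

Call $\psi$ an \emph{admissible correction} if it is $1$-smooth, $|\psi|\le1$, $\|\nabla\psi\|\le1/16$, and $\psi=0$ for $\|x\|\ge5p$. For such $\psi$ and $K\ge8p$ put
\[
\Phi=\varphi-\psi,\qquad f_0=\frac{(K+\Phi)_+^2}{2K}.
\]
Since $\Phi(tu)\to-\infty$ as $t\to\infty$, we have $\min f_0=0$. Since $\|\nabla\Phi\|\ge1/16$, the function $f_0$ satisfies PL-condition with constant $1/(256K)$. By Lemma~\ref{lem:phi}, almost everywhere
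\[
\|\nabla^2f_0(x)\|\le\frac{Cp}K+\frac{K+2+\|x\|}K\cdot\frac{Cp}{p+\|x\|}\le C_1,
\]
where $C_1$ is an absolute constant. So $f_0$ is $C_1$-smooth. Also $f_0(0)\le K$, and $f_0\ge K/8$ outside $\Omega_u$, where $\Phi\ge-3p$.

The reference answers are built from the profile of $\varphi$ on the hyperplane $t=0$:
\[
\varphi_0(x)=q(x)-\chi\big(3p-2q(p)-q(x)\big),\qquad V_0=\frac{(K+\varphi_0)^2}{2K}.
\]
They depend on neither $u$ nor $\psi$. Let $x\notin\Omega_u$. If $\|x\|\ge5p$, then $\Phi$ and $\varphi_0$ have the same value and gradient at $x$. Otherwise their values are at most $K$ in modulus and their gradients are bounded by $C$. In both cases
\[
|f_0-V_0|\le2|\Phi-\varphi_0|,\qquad\|\nabla f_0-\nabla V_0\|\le C .
\]

Now put $\ell=L/C_1$ and $K=\kappa/(256C_1)$, and choose $\kappa_0\ge65$ so large that $K\ge128$. Let
\[
f(x)=\frac{\eta^2}\ell f_0\Big(\frac{\ell x}\eta\Big),\qquad V(x)=\frac{\eta^2}\ell V_0\Big(\frac{\ell x}\eta\Big),\qquad G=\nabla V .
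\]
Then $f$ is $L$-smooth, satisfies \eqref{PL}, and has $f(0)-f^*\le\eta^2/(256\mu)$. Given $w>0$, take $\eta^2=c\min\{\mu D,\Delta^2,L\delta/w\}$ with a small $c$. The estimates above yield the following statement.

\begin{lemma}\label{lem:scale}
Let $16\le p\le K/8$ and let $\psi$ be admissible. Then $f\in\cP$. If $x\notin\Omega_u$ and $|\Phi(x)-\varphi_0(x)|\le w$, the point $\eta x/\ell$ is quiet with
\[
\varepsilon=\frac{\eta^2}{2048\mu}\asymp\min\Big\{D,\ \frac{\Delta^2}\mu,\ \frac{\kappa\delta}w\Big\}.
\]
\end{lemma}

\subsection{The choice of the parameters}

\paragraph{Large budgets.}
Let $a>a_0$. Then $m\le C$, so it suffices to obtain the factor $1+\kappa T^{-2/n}$ for randomized methods. Example 1 gives the term $1$. Take $\psi=0$ and $p=\max\{16,(4T)^{2/(n-1)}\}$.

If $p>K/8$, then $(4T)^{2/n}=p^{1-1/n}\ge c\kappa$, because $\kappa\le e^n$. In this case Example 1 is sufficient.

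If $p\le K/8$, then $p^{1/n}\le C$ and so $p\le CT^{2/n}$. A fixed $x$ lies in $\Omega_u$ only if $u$ belongs to a spherical cap whose angular radius is acute and has sine at most $p^{-1/2}$. The convex hull of this cap lies in a ball of radius $p^{-1/2}$. By monotonicity of the surface area of convex bodies, the cap has probability at most $p^{-(n-1)/2}\le1/(4T)$. Outside $\Omega_u$ we have $|\Phi-\varphi_0|\le3p$. Lemmas \ref{lem:scale} and \ref{lem:quiet}(i) with $w=3p$ give the claim.

\paragraph{Smaller budgets, randomized methods.}
Let $a\le a_0$, $p=16$ and $\psi=0$. For $x\in\R^n$ and $|\tau|\le1/2$ put
\[
\zeta(x,\tau)=\chi\big(3p-2q(p)-q(x)\big)-\chi\Big(3p-2q(\tau-p)-\sqrt{1+\|x\|^2-\tau^2}\Big).
\]
The gradient of $\zeta$ is bounded and Lipschitz with absolute constants. The function vanishes for $\tau=0$ and for $\|x\|\ge64$. Therefore
\begin{equation}\label{zeta}
|\partial_\tau\zeta|\le C,\qquad|\zeta|\le C|\tau|,\qquad\|\nabla_x\zeta\|\le C|\tau| .
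\end{equation}

Suppose that $|\ip ux|\le a\|x\|$. Then $x\notin\Omega_u$. The difference $\varphi(x)-\varphi_0(x)$ equals $\zeta(x,\ip ux)$ for $\|x\|\le64$ and is zero otherwise. So it is at most $Ca$ in modulus. By \eqref{cap}, Lemmas \ref{lem:scale} and \ref{lem:quiet}(i) apply with $w=Ca\asymp1/\sqrt m$. This gives the factor $\kappa\sqrt m$.

\paragraph{Smaller budgets, deterministic methods.}
Again let $a\le a_0$ and $p=16$. Let $X$ consist of the origin and any $T+1$ points, and choose $u$ as in \eqref{pairs}. Define $\psi_0=\varphi-\varphi_0$ on $X$ and $\psi_0=0$ on $\{\|x\|\ge64\}$. These two definitions agree.

For $x,y\in X$ of norm at most $64$, estimates \eqref{zeta} and \eqref{pairs} give
\[
|\psi_0(x)-\psi_0(y)|\le C|\ip ux|\,\|x-y\|+C|\ip u{x-y}|\le Ca\|x-y\| .
\]
For such $x$ and any $y$ with $\|y\|\ge64$ the same bound holds, because $\zeta(y,\ip ux)=0$. By McShane's extension theorem, $\psi_0$ extends to a $\gamma$-Lipschitz function on $\R^n$ with $\gamma=Ca$. Then $|\psi_0|\le64\gamma$.

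Consider the regularization
\[
\psi(x)=\sup_y\inf_z\Big\{\psi_0(z)+\frac{\|z-y\|^2}4-\frac{\|y-x\|^2}2\Big\}.
\]
For a bounded Lipschitz $\psi_0$, this function is $1$-smooth by the theorem of Lasry and Lions \cite{LL}. It is also $\gamma$-Lipschitz. Taking $z=x$ shows that $\psi\le\psi_0$. Taking $y=x$ shows that $\psi\ge\psi_0-\gamma^2$, and that $\psi(x)\ge0$ for $\|x\|\ge64+4\gamma$. So $\psi$ vanishes there, and it is an admissible correction if $a_0$ is small enough.

On $X$ we now have $|\Phi-\varphi_0|=|\psi_0-\psi|\le\gamma^2$. Lemmas \ref{lem:scale} and \ref{lem:quiet}(ii) apply with $w=\gamma^2\asymp1/m$, which does not depend on $X$. This gives the factor $\kappa m$ and completes the proof. \qed

\end{document}
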